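# Task-by-Task Safety from Multi-task Demonstrations at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns a shared safety constraint from demonstrations should respect it on each new task. The guarantee of Kim et al. (2023) for multi-task inverse constraint learning allows caution on one task to cancel danger on another. It also needs exact expert values, and its error decays as $K^{-1/2}$ in the number of tasks $K$. We remove all three restrictions. Given a finite constraint class $\mathcal F_c$ and $m\ge1$ trajectories per task from safe but arbitrarily suboptimal experts, we match the experts' reward while keeping the mean *positive part* of the per-step violation of order
$$\frac{\log|\mathcal F_c|}{K}+\sqrt{\frac{\log|\mathcal F_c|}{mK}}.$$
A reward tolerance of $\epsilon$ adds only $\log\log(1/\epsilon)$ to $\log|\mathcal F_c|$, and up to this term we prove a matching lower bound. We also determine, up to logarithmic factors, the smallest achievable fraction of unsafe tasks. With exact expert values, this fraction is of order $\log|\mathcal F_c|/K$.

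## 1 Introduction

Suppose a new courier speeds through a school zone on Monday and crawls along on Tuesday. Their average speed may equal that of the veteran who trained them, but nobody would call them a safe driver. A robot that learns the rules of its workplace by watching us should be held to the same standard. How many demonstrations does it need before it follows those rules on nearly every job?

Kim et al. (2023) study this kind of learning under the name *inverse constraint learning* (ICL). Their multi-task theorem bounds the learner's cost, relative to the expert's, on average over tasks. Our courier passes that test. To rule such behavior out, we must score each task separately, even though we may have seen only one noisy trajectory from it.

Two ideas make this possible. First, ***a candidate constraint should bet against the learner only on tasks where the learner violates it.*** The noise in its bets then shrinks along with the violation, however poor the expert is. Second, ***the total wealth of the bettors certifies both safety and reward.*** Low wealth shows that the learner is safe, and high wealth shows that it out-earns the expert. We can therefore balance the two without estimating the expert's reward.

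We make three contributions.

**1. We prove a fast, cancellation-free guarantee from finitely many trajectories.** For mean violation $\alpha$ per step, roughly $\log|\mathcal F_c|/\alpha$ tasks and $\log|\mathcal F_c|/\alpha^2$ trajectories in total suffice (Theorem 3.4). The same learner meets both inequalities of Kim et al. from one trajectory per task.

**2. We control how often the learner is unsafe.** With exact expert values, roughly $\log|\mathcal F_c|/\alpha$ tasks give exact feasibility on all but an $\alpha$ fraction of new tasks. We give a counterpart for every finite $m$ (Theorem 3.5).

**3. We prove lower bounds.** They match the first result up to the doubly logarithmic term and the second up to logarithmic factors (Theorem 3.6). We also show that planning under a single learned constraint from the span of $\mathcal F_c$ can achieve neither.

We first place these results in context.

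## 2 Related Work

**Inverse Constraint Learning.** Our setting is that of Kim et al. (2023), whose theorem we recall in Section 3.1. Later work studies exploration (Yue et al., 2024), what the learned constraint represents (Qadri et al., 2025), and recovery from locally optimal demonstrations (Zhang et al., 2026).

The closest cancellation-free guarantee is due to Lindner et al. (2024), who plan within the convex hull of the demonstrations. Their method is safe for every test reward and does not need the training rewards. However, its reward guarantee assumes optimal or Boltzmann-rational experts, and its task requirement can be exponential in the feature dimension. Its finite-trajectory safety bound uses order $1/\alpha^2$ trajectories on *each* task. We use the known rewards to avoid these costs.

**Learning from Demonstrations with a Reward Class.** Syed and Schapire (2007) match an expert by running multiplicative weights over candidate rewards. Joshi et al. (2025) give a one-pass variant with rate $1/K$ for optimal demonstrators and $1/\sqrt K$ in general. We borrow their one-pass structure and online-to-batch conversion. For optimal experts observed exactly, their result already gives a fast rate for ICL, by treating "is an optimal safe policy under $c$" as a binary reward. This reduction covers neither suboptimal experts nor sampled trajectories.

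For suboptimal demonstrators, Chakraborty and Ma (2026) show that the slow rate is necessary with one response and disappears with two. Zhou et al. (2026) obtain fast rates for a regularized imitation gap. Our learner deploys one policy and is scored without regularization.

**Error Cancellation.** Measuring the positive part of the violation comes from online constrained RL (Efroni et al., 2020; Müller et al., 2024). There the learner observes costs, whereas ours never does.

**Betting.** Our weight update is the Prod rule of Cesa-Bianchi et al. (2007). Reading wealth as evidence follows Shafer (2021) and Waudby-Smith and Ramdas (2024). Acting so as to limit a bettor's profit is the principle of defensive forecasting (Vovk et al., 2005). Our additions are the particular bets and the use of wealth to select the Lagrange multiplier.

## 3 Formalizing Task-by-Task Safety

Consider an MDP with horizon $T$ and a finite class $\mathcal F_c$ of constraints. Rewards and constraints map state-action pairs to $[-1,1]$. Write
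$$J(\pi,f)=\mathbb E_{\pi}\sum_{t=1}^Tf(s_t,a_t),\qquad \bar J=J/T,\qquad x_+=\max(x,0).$$
A task $\tau\sim P$ has a reward $r^\tau$ and an expert $\pi_E^\tau\in\Pi$, who need not be optimal.

Like Kim et al., we take $\Pi$ to be convex and compact and assume exact policy evaluation and optimization. Concretely, on a task with reward $r$ we identify $\pi$ with its vector of values $(\bar J(\pi,r),(\bar J(\pi,c))_{c\in\mathcal F_c})$. These vectors form a compact convex set, and mixing policies averages them. Ties in maximizations are broken by a fixed measurable rule.

We observe $K$ i.i.d. tasks, each with its reward and $m$ independent expert trajectories. For one task, let $Y_c\in[-1,1]$ be the empirical per-step cost under $c$, and let $u_c=\bar J(\pi_E,c)$. Independence and Hoeffding's lemma give
$$\mathbb EY_c=u_c,\qquad \operatorname{Var}Y_c\le 1/m,\qquad \mathbb Ee^{\theta(Y_c-u_c)}\le e^{\theta^2/(2m)}\quad(\theta\in\mathbb R).\tag{1}$$
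We write $m=\infty$ when the expert's values are observed exactly.

The learner returns a *planner* $\hat\pi$, which maps a reward to a policy, possibly at random. We abbreviate $\hat\pi^\tau=\hat\pi(r^\tau)$. The symbols $\mathbb E_\tau$ and $\Pr_\tau$ refer to a fresh task and the planner's randomness, with the training data held fixed.

### 3.1 Prior Work: Safety on Average

Let $\texttt{CRL}(r,c)$ maximize $J(\pi,r)$ subject to $J(\pi,c)\le0$, and let $c^*\in\mathcal F_c$ be the true constraint. The multi-task theorem of Kim et al. takes $m=\infty$ and $K$ of order $T^2\log(|\mathcal F_c|/\delta)/\epsilon^2$. It states that, with probability $1-\delta$, some iterate $c$ of their algorithm gives policies $\pi^\tau=\texttt{CRL}(r^\tau,c)$ with
$$\mathbb E_\tau[J(\pi^\tau,c^*)-J(\pi_E^\tau,c^*)]\le(\bar\epsilon+3\epsilon)T,\qquad \mathbb E_\tau[J(\pi^\tau,r^\tau)-J(\pi_E^\tau,r^\tau)]\ge-2\epsilon T.\tag{2}$$
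Here $\bar\epsilon$ is the average regret of their constraint player. Our proofs do not use this result.

### 3.2 The Limits of a Single Constraint

**Proposition 3.1.** *There is a problem with two tasks, two candidate constraints and safe experts in which:*

*(a) some planner satisfies (2) with $\epsilon=\bar\epsilon=0$, yet has cost $T$ on half of the tasks;*

*(b) for all $K,m$ and every learner that outputs $c\in\operatorname{span}(\mathcal F_c)$ and plans with $\texttt{CRL}(\cdot,c)$, some choice of $c^*$ gives $\mathbb E_\tau[J(\hat\pi^\tau,c^*)_+]\ge T/2$ with probability at least $1/2$.*

Thus the constraint we enforce must be allowed to depend on the task. A similar need for improper learning arises with positive-only examples (Lee et al., 2025).

### 3.3 Inverse Constraint Learning as a Betting Game

Our policy player chooses a distribution $q$ over $\Pi$. We write $\bar J(q,f)=\mathbb E_{\pi\sim q}\bar J(\pi,f)$ and treat a policy as a point mass.

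Its opponents are *auditors*. An auditor consists of a bounded, lower semicontinuous *penalty* $\Phi(q)$ and a *bet* $\psi(q,Y)\in[-\frac12,\frac12]$. We require, for every $q$ and every expert $\pi_E\in\Pi$ generating $Y$, that the following derivative exists and satisfies
$$\mathbb E\,\psi(q,Y)\le-\frac{d}{dt}\Phi\big((1-t)q+t\pi_E\big)\Big|_{t=0^+}.\tag{3}$$
An auditor can therefore expect to profit only if moving toward the expert would lower its penalty. We define its *edge* as
$$e(q,\pi_E)=\mathbb E[\psi(q,Y)-2\psi(q,Y)^2].$$
We always include the *idle* auditor $\Phi=\psi=0$, and we use $n\le2|\mathcal F_c|+1$ auditors in total.

Fix a reward tolerance $\epsilon\in(0,1)$ and a failure probability $\delta\in(0,1)$. Set
$$N=\Big\lceil\log_2\frac4\epsilon\Big\rceil,\qquad L=\log\frac{2(2|\mathcal F_c|+1)^2(N+1)}{\delta}=O\Big(\log\frac{|\mathcal F_c|}{\delta}+\log\log\frac{16}{\epsilon}\Big).$$

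---

**Algorithm 1: `Bet-ICL`**

**Input:** $K$ demonstrated tasks and auditors $(\Phi_i,\psi_i)_{i\le n}$.

**Output:** A randomized map $\hat q$ from rewards to distributions over $\Pi$.

1. For each $j=0,\dots,N$, make one run through the data.
   - Set $\lambda_j=2^{1-j}K/L$ and $w_0(i)=1/n$.
   - For $k=1,\dots,K$, let $p_k$ be $w_{k-1}$ normalized to sum to one. With $(r^k,Y^k)$ the data of task $k$, define
   $$q_k^j(r)\in\arg\max_q\Big\{\bar J(q,r)-\lambda_j\sum_ip_k(i)\Phi_i(q)\Big\},\tag{4}$$
   $$w_k(i)=w_{k-1}(i)\big(1+\psi_i(q_k^j(r^k),Y^k)\big).$$
   - Record the log-wealth $S^j=\log\sum_iw_K(i)$. To *follow run $j$* means to use $q_k^j$ for a uniformly random $k$.
2. If $S^j\le5L$ for all $j\ge1$, let $\hat q$ follow run $N$.
3. Otherwise, take the least $j\ge1$ with $S^j>5L$. Let $\hat q$ follow run $j$ with probability $\beta=4L/(S^j-L)$, and run $j-1$ with probability $1-\beta$.

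---

**Lemma 3.2.** *With probability at least $1-\delta$, the output of Algorithm 1 satisfies*
$$\mathbb E_\tau[\bar J(\hat q(r^\tau),r^\tau)-\bar J(\pi_E^\tau,r^\tau)]\ge-\epsilon\qquad\text{and}\qquad\max_i\,\mathbb E_\tau\,e_i(\hat q(r^\tau),\pi_E^\tau)\le\frac{10L}{K}.$$

The lemma reduces our problem to designing auditors whose edge is large whenever the learner is unsafe.

### 3.4 A Fast Rate without Cancellation

**Assumption 3.3.** The constraint $c^*\in\mathcal F_c$ satisfies $J(\pi_E^\tau,c^*)\le0$ for almost every $\tau$.

Kim et al. state expert safety on average over tasks. Their algorithm, however, discards every constraint that even one training expert violates, so it retains $c^*$ only when all of those experts are safe.

**Theorem 3.4.** *For all $K,m\ge1$, Algorithm 1 with the auditors below yields a deterministic planner for which the following hold together with probability at least $1-\delta$.*

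*(a) The reward satisfies*
$$\mathbb E_\tau[J(\hat\pi^\tau,r^\tau)-J(\pi_E^\tau,r^\tau)]\ge-\epsilon T.$$

*(b) For every $c\in\mathcal F_c$,*
$$\mathbb E_\tau[J(\hat\pi^\tau,c)-J(\pi_E^\tau,c)]\le18\,T\sqrt{L/K}.$$

*(c) For every $c^*$ satisfying Assumption 3.3,*
$$\mathbb E_\tau[J(\hat\pi^\tau,c^*)_+]\le T\left(\frac{240L}{K}+16\sqrt{\frac{L}{mK}}\right).$$
*For $m=\infty$, the same statement holds with $256\,TL/K$ on the right of (c).*

Each constraint $c$ receives two auditors. With $v=\bar J(q,c)$, $\eta=\min(\frac14,\sqrt{L/K})$ and $g(v)=\min(1,mv_+)$, they are
$$\Phi=\eta v,\qquad\psi=\eta(v-Y_c),\tag{5}$$
$$\Phi=\frac1{12}\int_0^vg(x)\,dx,\qquad\psi=\frac1{12}g(v)(v-Y_c).\tag{6}$$
The planner returns the mean policy of $\hat q(r)$, averaged also over the randomness of $\hat q$.

Parts (a) and (b) give both inequalities in (2) from $O(L/\epsilon^2)$ tasks with one trajectory each, and they need no safety assumption. Part (c) forbids cancellation. When the experts saturate the constraint, it also improves the first inequality of (2) from $K^{-1/2}$ to $K^{-1}$ in the original setting $m=\infty$. The reward tolerance costs almost no data: even $\epsilon=2^{-|\mathcal F_c|}$ leaves $L=O(\log(2|\mathcal F_c|/\delta))$.

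### 3.5 Bounding the Fraction of Unsafe Tasks

A small mean violation still permits frequent small violations. Different auditors control their frequency directly.

**Theorem 3.5.** *In each case below, Algorithm 1 yields a randomized planner that, with probability at least $1-\delta$, satisfies Theorem 3.4(a) and the stated bound for every $c^*$ satisfying Assumption 3.3.*

*(a) If $m=\infty$, then $\Pr_\tau[J(\hat\pi^\tau,c^*)>0]\le80L/K$.*

*(b) If $m<\infty$ and $\alpha,\gamma\in(0,1)$ are given, then $\Pr_\tau[J(\hat\pi^\tau,c^*)>\gamma T]\le\alpha$ whenever*
$$K\ge\frac{2560L}{\alpha}\left(1+\frac{48\log^2(56/\alpha)}{m\gamma^2}\right).$$

Part (b) applies even when $m\gamma^2\ll1$, where no single task has enough data to resolve a cost difference of $\gamma$.

### 3.6 Lower Bounds

**Theorem 3.6.** *There is a universal constant $C_0>0$ with the following property. Let $F\ge2$, $\delta\le1/8$ and $1\le m\le\infty$. Consider a learner that succeeds with probability at least $1-\delta$ on every problem with $|\mathcal F_c|\le F$ that satisfies Assumption 3.3.*

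*(a) Let $0<\alpha\le1/64$ and $0<\gamma\le1/8$. If success means a mean reward shortfall of at most $\alpha\gamma T$ and $\Pr_\tau[J(\hat\pi^\tau,c^*)>\gamma T]\le\alpha$, then*
$$K\ge C_0\frac{\log(F/\delta)}{\alpha}\Big(1+\frac1{m\gamma^2}\Big).$$

*(b) Let $0<\alpha\le1/512$. If success means a mean reward shortfall of at most $\alpha T$ and $\mathbb E_\tau[J(\hat\pi^\tau,c^*)_+]\le\alpha T$, then*
$$K\ge C_0\log(F/\delta)\Big(\frac1\alpha+\frac1{m\alpha^2}\Big).$$

*Both bounds hold even if $P$ is known and the experts are optimal.*

With $\epsilon=\alpha$, Theorem 3.4 is therefore optimal up to a universal constant, jointly in $\alpha,m,|\mathcal F_c|$ and $\delta$, whenever $|\mathcal F_c|/\delta\ge\log(1/\alpha)$. With $\epsilon=\alpha\gamma$, Theorem 3.5 is optimal up to the doubly logarithmic term in $L$ and the factor $\log^2(56/\alpha)$.

## 4 Practical Algorithm

**Planning.** For the auditors (5) and (6), problem (4) depends only on the mean of $q$ and is concave in the occupancy measure. Its gradient at $\pi$ is the reward $r-\lambda_jc_\pi$, where
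$$c_\pi=\sum_{c\in\mathcal F_c}\Big(\eta\,p(c)+\tfrac1{12}\,p'(c)\,g(\bar J(\pi,c))\Big)c$$
and $p(c),p'(c)$ are the weights of the two auditors of $c$. Each Frank–Wolfe step is thus an ordinary RL call. Training solves $K(N+1)$ such concave programs.

**Infinite Classes.** Let $\mathcal G\subseteq\mathcal F_c$ be a finite sup-norm $\zeta$-net, with $\zeta\le1$, and run the algorithm on $\{(f-\zeta)/2:f\in\mathcal G\}$. Some member $c'$ of this class satisfies $2c'\le c^*\le2c'+2\zeta$. The experts obey $c'$, so Theorem 3.4(c) holds for $c^*$ after doubling the bound and adding $2\zeta T$. For linear constraints with features and weights in the unit ball of $\mathbb R^d$, taking $\zeta=1/K$ replaces $\log|\mathcal F_c|$ by $d\log(3K)$.

## 5 Discussion

Task-by-task safety has two separate data requirements. The number of distinct tasks must grow as $1/\alpha$, and the total number of trajectories must grow as $1/\alpha^2$. Our upper bounds allow arbitrary safe experts and our lower bounds use optimal ones, so expert suboptimality has essentially no effect on the worst-case rate.

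**Limitations.** We do not know whether the $\log\log(1/\epsilon)$ term or the $\log^2(1/\alpha)$ factor is needed. Reward is matched on average over tasks, as in (2). We assume exact planning and store weights for every candidate constraint. The planning problems behind Theorem 3.5 are nonconvex, and we claim no efficient method for them. We report no experiments.

## References

- N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- C. Chakraborty, C. Ma. The statistical benefits of multiple responses for learning from demonstrations. arXiv:2609.33291, 2026.
- Y. Efroni, S. Mannor, M. Pirotta. Exploration-exploitation in constrained MDPs. arXiv:2003.02189, 2020.
- N. Joshi, G. Li, S. Bhandari, S. P. Kasiviswanathan, C. Ma, N. Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464, 2025.
- K. Kim, G. Swamy, Z. Liu, D. Zhao, S. Choudhury, Z. S. Wu. Learning shared safety constraints from multi-task demonstrations. arXiv:2309.00711, 2023.
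- J. H. Lee, A. Mehrotra, M. Zampetakis. Smoothed analysis of learning from positive samples. arXiv:2504.10428, 2025.
- D. Lindner, X. Chen, S. Tschiatschek, K. Hofmann, A. Krause. Learning safety constraints from demonstrations with unknown rewards. *AISTATS*, 2024.
- A. Müller, P. Alatur, V. Cevher, G. Ramponi, N. He. Truly no-regret learning in constrained MDPs. arXiv:2402.15776, 2024.
- M. Qadri et al. Your learned constraint is secretly a backward reachable tube. arXiv:2501.15618, 2025.
- G. Shafer. Testing by betting: a strategy for statistical and scientific communication. *JRSS A*, 2021.
- U. Syed, R. Schapire. A game-theoretic approach to apprenticeship learning. *NeurIPS*, 2007.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. *AISTATS*, 2005.
- I. Waudby-Smith, A. Ramdas. Estimating means of bounded random variables by betting. *JRSS B*, 2024.
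- B. Yue et al. Provably efficient exploration in inverse constrained reinforcement learning. arXiv:2409.15963, 2024.
- Z. Zhang, C.-Y. Chiu, G. Chou. Learning unknown constraints without unsafe data via optimality and counterfactual regularization. arXiv:2610.09350, 2026.
- H. Zhou, S. Li, A. Braverman, W. Zhang. Provable benefits of regularization: fast rates for adversarial imitation learning. arXiv:2609.35698, 2026.

## A Proofs

Both negative results use *one-choice MDPs*. The first action $a$ leads to an absorbing state that records $a$, and each reward or constraint $f$ pays the same value $f(a)$ at all $T$ steps. A policy is then a distribution over first actions, and $\bar J(\pi,f)=\mathbb E_{a\sim\pi}f(a)$.

### A.1 Proof of Proposition 3.1

Take actions $(\bot,a_1,a_2)$ and constraints $c_1=(0,1,-1)$ and $c_2=-c_1$. The two tasks are equally likely. Task $i$ pays $1$ for $a_i$ and $0$ otherwise. Both experts choose $\bot$.

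For (a), choose $a_i$ on task $i$. This out-earns the experts. Under either constraint, its cost is $T$ on one task and $-T$ on the other.

For (b), every $c$ in the span has $c(a_1)=-c(a_2)$, so $c(a_i)\le0$ for some $i$. The data do not depend on $c^*$, so there is a fixed $i$ for which this happens with probability at least $1/2$. On that event $\texttt{CRL}$ chooses $a_i$ on task $i$, which costs $T$ under $c^*=c_i$. ∎

### A.2 Proof of Lemma 3.2

**One Run.** Fix $j$ and drop it from the notation. The maximum in (4) is attained, since the objective is upper semicontinuous on a weakly compact set. At a maximizer $q$, the derivative toward any $\pi_E\in\Pi$ is nonpositive. By (3),
$$\lambda\sum_ip_k(i)\,\mathbb E\psi_i(q,Y)\le\bar J(q,r)-\bar J(\pi_E,r).\tag{7}$$

Let $\mathcal H_k$ be the data from the first $k$ tasks, and let $W_k=\sum_iw_k(i)$. The map $q_k$ is determined by $\mathcal H_{k-1}$, and hence so are
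$$G_k=\mathbb E_\tau[\bar J(q_k(r^\tau),r^\tau)-\bar J(\pi_E^\tau,r^\tau)],\qquad D_{k,i}=\mathbb E_\tau\,e_i(q_k(r^\tau),\pi_E^\tau).$$
Task $k$ is independent of $\mathcal H_{k-1}$, so (7) gives
$$\mathbb E[W_k/W_{k-1}\mid\mathcal H_{k-1}]\le1+G_k/\lambda\le \exp(G_k/\lambda).$$
Since $1/(1+x)\le1-x+2x^2$ for $x\ge-\frac12$, we also have
$$\mathbb E[w_{k-1}(i)/w_k(i)\mid\mathcal H_{k-1}]\le1-D_{k,i}\le \exp(-D_{k,i}).$$
Let $G$ and $D_i$ be the averages of $G_k$ and $D_{k,i}$ over $k$. Iterating the last two displays yields
$$\mathbb E\big[W_K\exp(-KG/\lambda)\big]\le1,\qquad\mathbb E\Big[\frac{\exp(KD_i)}{n\,w_K(i)}\Big]\le1.$$

Apply Markov's inequality at level $\delta'=\delta/(2n(N+1))$ to these $n+1$ variables in each of the $N+1$ runs. We have $w_K(i)\le W_K$ and $\log(n/\delta')\le L$. Thus, with probability at least $1-\delta$,
$$KD_i^j-L\le S^j\le KG^j/\lambda_j+L\qquad\text{for all }i,j.\tag{8}$$

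**Combining the Runs.** Assume (8). The idle auditor has $D_i^j=0$, so $S^j\ge-L$ and
$$G^j\ge-2L\lambda_j/K\qquad\text{for all }j.\tag{9}$$
Moreover, $G^0\le2$ and $\lambda_0=2K/L$ give $S^0\le2L$.

If the algorithm stops at step 2, then (9) gives $G^N\ge-2^{2-N}\ge-\epsilon$, and (8) gives $D_i^N\le6L/K$.

Otherwise $S^j>5L\ge S^{j-1}$ and $\beta\in(0,1)$. By (8), (9) and $\lambda_{j-1}=2\lambda_j$,
$$\beta G^j+(1-\beta)G^{j-1}\ge\frac{\lambda_j}{K}\big(\beta(S^j-L)-4L\big)=0.$$
For every auditor $i$, (8) gives
$$K\big(\beta D_i^j+(1-\beta)D_i^{j-1}\big)\le\beta(S^j-L)+2\beta L+6(1-\beta)L\le10L.\qquad∎$$

### A.3 Proof of Theorem 3.4

Fix $c$ and write $u=u_c$. Along the segment from $q$ to $\pi_E$, the value $v=\bar J(q,c)$ has derivative $u-v$. Since $g$ is continuous and $\mathbb EY_c=u$, both (5) and (6) satisfy (3) with equality. Their penalties are continuous and their bets lie in $[-\frac12,\frac12]$. We may therefore work on the event of Lemma 3.2.

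**Reward Condition.** Passing to the mean policy preserves expected reward, which proves (a).

**Relative Safety Condition.** If $\sqrt{L/K}>1/4$, then (b) holds because its left side is at most $2T$. Otherwise $\eta=\sqrt{L/K}$. Auditor (5) has edge at least $\eta(v-u)-8\eta^2$, so
$$\mathbb E_\tau[v-u]\le\frac{10L}{K\eta}+8\eta=18\sqrt{L/K}.$$

**Task-by-Task Safety Condition.** Take $c=c^*$, so that $u\le0$. Let $h(v)=g(v)v=\min(v_+,mv_+^2)$. If $v\le0$, both $h(v)$ and the edge of (6) vanish. If $v>0$, then $v\le v-u\le2$, and so
$$g(v)^2(v-u)^2\le2g(v)(v-u),\qquad g(v)^2/m\le g(v)v\le g(v)(v-u).$$
By (1), the edge of (6) is at least
$$\frac{g(v)(v-u)}{12}-\frac{g(v)^2\big((v-u)^2+1/m\big)}{72}\ge\frac{g(v)(v-u)}{24}\ge\frac{h(v)}{24}.$$
Lemma 3.2 now gives $\mathbb E_\tau h(v)\le240L/K$.

Checking $v\ge1/m$ and $v<1/m$ separately shows that $v_+\le h(v)+\sqrt{h(v)/m}$. By Jensen's inequality,
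$$\mathbb E_\tau v_+\le\frac{240L}{K}+\sqrt{\frac{240L}{mK}}.$$
The positive part is convex, so passing to the mean policy cannot increase the left side. This proves (c).

When $m=\infty$, (1) holds with $K$ in place of $m$. Using that value in $g$ gives the bound $240L/K+16\sqrt L/K\le256L/K$. ∎

### A.4 Proof of Theorem 3.5

In both parts we use one auditor per constraint, together with the idle auditor.

**Exact Expert Values.** Let $A=q\{\pi:\bar J(\pi,c)>0\}$, and set
$$\Phi=A/4,\qquad\psi=(A-\mathbf 1\{Y_c>0\})/4.$$
The penalty is lower semicontinuous because $A$ is the measure of an open set. Since $Y_c=u_c$, condition (3) holds with equality. If $u_c\le0$, the edge is $A/4-A^2/8\ge A/8$. The planner draws one policy from $\hat q(r)$, and Lemma 3.2 proves (a).

**Finitely Many Trajectories.** Set
$$b=\log\frac{56}{\alpha},\qquad\nu=\Big\lceil\frac{4b}{m\gamma^2}\Big\rceil,\qquad\kappa=\frac1{2\nu},$$
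$$\theta=\frac{2b}{\nu\gamma},\qquad\omega=\frac{\theta^2}{2m},\qquad\eta=\min\Big(\frac14,\frac{\kappa}{48\omega}\Big).$$
Then $\omega\le b/(2\nu)$, and
$$\theta\gamma-2\omega\ge\frac b\nu,\qquad\frac1{\eta\kappa}=\max\Big(8\nu,\frac{384b^2}{m\gamma^2}\Big)\le8+\frac{384b^2}{m\gamma^2}.\tag{10}$$

Let $I$ be geometric, with $\Pr[I=l]=\kappa(1-\kappa)^{l-1}$ for $l\ge1$. Given $q=\hat q(r)$, the planner draws $I$ conditioned on $I\ge\nu$ and returns the uniform mixture of $I$ independent policies from $q$. Its expected per-step reward is $\bar J(q,r)$, so the reward claim will follow from Lemma 3.2.

To define the auditor of $c$, let $V_1,V_2,\dots$ be the values $\bar J(\cdot,c)$ of independent draws from $q$. Take these draws, the unconditioned $I$ and $Y_c$ to be independent. Put
$$X_l=-b+\sum_{i=1}^l(\theta V_i-2\omega),\qquad\Lambda(x)=\frac1{1+e^{-x}},$$
$$A=\mathbb E\Lambda(X_I),\qquad B=\mathbb E[\Lambda(X_{I-1}+\theta Y_c-\omega)\mid Y_c].$$
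The auditor is
$$\Phi=\eta\,\mathbb E[\Lambda(X_I)/I],\qquad\psi=\eta(A-B).$$
We have $|\psi|\le\frac14$. The penalty is a uniformly convergent series of continuous functions of $q$, so it is continuous.

*Step 1: condition (3).* Write $u=u_c$. Under $(1-t)q+t\pi_E$, each $V_i$ is independently replaced by $u$ with probability $t$. By symmetry, the derivative of $\mathbb E\Lambda(X_l)$ at $t=0$ is
$$l\,\big(\mathbb E\Lambda(X_{l-1}+\theta u-2\omega)-\mathbb E\Lambda(X_l)\big).$$
The difference quotients are bounded by $l$ in absolute value. By dominated convergence, the right side of (3) equals
$$\eta\big(A-\mathbb E\Lambda(X_{I-1}+\theta u-2\omega)\big).$$
For fixed $x$, the quantity $\Lambda(x+\theta(Y_c-u))$ is a convex decreasing function of $e^{-\theta(Y_c-u)}$, whose mean is at most $e^\omega$ by (1). Jensen's inequality gives $\mathbb E\Lambda(x+\theta(Y_c-u))\ge\Lambda(x-\omega)$. Taking $x=X_{I-1}+\theta u-\omega$ yields $\mathbb EB\ge\mathbb E\Lambda(X_{I-1}+\theta u-2\omega)$, which proves (3).

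*Step 2: the mean and variance of $B$.* Suppose $u\le0$. Write $B=\Gamma(Z)$, where
$$Z=e^{\theta Y_c-\omega},\qquad\Gamma(z)=\mathbb E\frac{ze^{X_{I-1}}}{1+ze^{X_{I-1}}}.$$
The function $\Gamma$ is increasing and concave with $\Gamma(0)=0$. By (1), $\bar z=\mathbb EZ\le1$. Jensen's inequality and the memorylessness of $I$ give
$$\mathbb EB\le\Gamma(1)=\kappa\Lambda(-b)+(1-\kappa)A\le\kappa e^{-b}+(1-\kappa)A.\tag{11}$$

Because $\Gamma$ is increasing and $\Gamma(z)/z$ is nonincreasing, $|\Gamma(Z)-\Gamma(\bar z)|\le\Gamma(\bar z)|Z/\bar z-1|$. Also $\mathbb EZ^2/\bar z^2\le e^{4\omega}$, by (1) and $\mathbb Ee^{\theta(Y_c-u)}\ge1$. Since $\Gamma(\bar z)^2\le\Gamma(1)$, it follows that $\operatorname{Var}B\le\Gamma(1)(e^{4\omega}-1)$.

As $B\in[0,1]$, we also have $\operatorname{Var}B\le\mathbb EB\le\Gamma(1)$. Using $\min(1,e^x-1)\le x/\log2$ for $x\ge0$, we obtain
$$\operatorname{Var}B\le6\omega(A+e^{-b}).\tag{12}$$

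*Step 3: the edge.* Let $y=A-\mathbb EB\in[-1,1]$. By (11), $y\ge\kappa(A-e^{-b})$, and therefore $y^2\le|y|\le y+2\kappa e^{-b}$. By (12) and the definition of $\eta$, the edge is
$$\eta y-2\eta^2(y^2+\operatorname{Var}B)\ \ge\ \frac{\eta y}2-\eta\kappa e^{-b}-\frac{\eta\kappa}4(A+e^{-b})\ \ge\ \frac{\eta\kappa}4(A-7e^{-b}).$$
For $c=c^*$, Lemma 3.2 thus gives $\mathbb E_\tau A\le7e^{-b}+40L/(K\eta\kappa)$.

*Step 4: the violation probability.* If $I\ge\nu$ and the average of $V_1,\dots,V_I$ exceeds $\gamma$, then $X_I\ge0$ by (10), so $\Lambda(X_I)\ge\frac12$. Moreover, $\Pr[I\ge\nu]=(1-\kappa)^{\nu-1}\ge\frac12$. Given $q$, the deployed policy therefore has per-step cost above $\gamma$ with probability at most $4A$. By (10) and the assumption on $K$,
$$\Pr_\tau[J(\hat\pi^\tau,c^*)>\gamma T]\le28e^{-b}+\frac{160L}{K\eta\kappa}\le\frac\alpha2+\frac\alpha2.\qquad∎$$

### A.5 Proof of Theorem 3.6

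We use the methods of Assouad and Le Cam (Tsybakov, 2009, Chapter 2). Two standard facts suffice. For laws $Q,Q'$ with affinity $R=\int\sqrt{dQ\,dQ'}$, the total variation distance satisfies $\mathrm{TV}\le\sqrt{1-R^2}$. The two error probabilities of any test between them sum to at least $1-\mathrm{TV}\ge R^2/2$.

**Construction.** Fix an integer $1\le d\le\log_2F$, and put $\Delta=2\gamma\le\frac14$ and $\rho=32\alpha/d$. The actions are $\bot$ and the pairs $(l,z)\in[d]\times\{\pm1\}$. For $\sigma\in\{\pm1\}^d$, define
$$c_\sigma(\bot)=0,\qquad c_\sigma(l,z)=\Delta-\sigma_lz/2.$$
Task $l\in[d]$ has probability $\rho$ and pays $1$ for the actions $(l,\pm1)$. The remaining task has probability $1-32\alpha$ and pays $1$ for $\bot$. All other rewards are $0$.

When $c^*=c_\sigma$, the expert for task $l$ chooses $(l,\sigma_l)$ with probability $\frac12+\Delta$ and $(l,-\sigma_l)$ otherwise. The remaining expert chooses $\bot$. Every expert has cost $0$ and the largest possible reward, so the learner's shortfall is nonnegative on every task.

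**Success Reveals $\sigma$.** For a policy on task $l$, let $o$ be its mass outside $\{(l,\pm1)\}$, which equals its per-step shortfall. Let $x$ be its mass on $(l,1)$ minus its mass on $(l,-1)$. Every action costs at least $\Delta-\frac12$, so the per-step cost satisfies
$$v\ge\Delta-\sigma_lx/2-o/2.$$
If $\sigma_lx\le0$, then $v>\gamma$ or $o\ge2\gamma$. Over the planner's randomness on task $l$, this gives
$$\Pr[\sigma_lx\le0]\le\Pr[v>\gamma]+\frac{\mathbb Eo}{2\gamma}.\tag{13}$$

Set $\hat\sigma_l=1$ if $\Pr[x>0]\ge\frac12$, and $\hat\sigma_l=-1$ otherwise. Whenever $\hat\sigma_l\ne\sigma_l$, the left side of (13) is at least $\frac12$. Let $H$ count these errors. Summing (13) with weights $\rho$ shows that success in the sense of (a) implies $\rho H/2\le3\alpha/2$, that is,
$$H\le3d/32.\tag{14}$$

**Information Bound.** Let $\mu=\min(1,16m\gamma^2)$, and let $\sigma,\sigma'$ differ in one coordinate. The laws of a single demonstrated task have affinity
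$$1-\rho+\rho(1-4\Delta^2)^{m/2}\ge1-\rho\mu.$$
This remains valid for $m=\infty$. Since $\rho\mu\le\frac12$, the affinity $R$ of the full datasets satisfies $R^2\ge e^{-4K\rho\mu}$.

First take $d=\lfloor\log_2F\rfloor$ and suppose that $K\rho\mu\le1/64$. Then $\mathrm{TV}\le\frac14$ for every neighboring pair, so $\mathbb EH\ge3d/8$ for uniformly random $\sigma$. But (14) gives $\mathbb EH\le3d/32+\delta d\le7d/32$, a contradiction. Hence
$$K>\frac{\lfloor\log_2F\rfloor}{2048\,\alpha\mu}.$$

Next take $d=1$. By (14), success forces $H=0$, so $2\delta\ge\frac12e^{-4K\rho\mu}$. Hence
$$K\ge\frac{\log(1/(4\delta))}{128\,\alpha\mu}\ge\frac{\log(1/\delta)}{384\,\alpha\mu}.$$
Since $1/\mu\ge\frac1{32}\big(1+1/(m\gamma^2)\big)$, these two bounds prove (a).

**Mean Violation.** By Markov's inequality, success in the sense of (b) implies success in the sense of (a) with parameters $(\alpha/\gamma,\gamma)$. For $\alpha\le1/512$, both $\gamma=1/8$ and $\gamma=64\alpha$ are admissible. The first gives $K=\Omega(\log(F/\delta)/\alpha)$, and the second gives $K=\Omega(\log(F/\delta)/(m\alpha^2))$. Together they prove (b). ∎
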